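\documentclass{article}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\Sov}{\mathbf{H}^1_0(\Omega)}

\begin{document}

\title{Energy Descent for Illusory Shapes via a Product Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the energy descent theorem for the illusory shape
algorithm of Jung and Shen [arXiv:1406.1265]. The nonlinearity of their model
is the product of an increasing factor $z^2$ and a decreasing factor $3-2z$.
The algorithm evaluates the first at the old iterate and the second at the new
one. In this form, one test function shows that both factors are nonnegative,
and a second gives the descent inequality. No auxiliary minimization problem is
needed. The same proof allows every bounded initial guess and adds an
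$\mathbf{H}^1$ term to the lower bound for the energy drop.

\medskip\noindent
{\bf Keywords} Illusory Shapes $\cdot$ Phase Transition $\cdot$
Energy Descent $\cdot$ Convergence
\end{abstract}

\section{Introduction}\label{sec:intro}

An {\em illusory shape} is a figure that an observer sees although much of its
outline is absent from the image. In Kanizsa's Triangle, three notched black
disks are enough to make a white triangle appear on a white page. A variational
account of this effect needs an energy whose local minima include the perceived
figures, and an algorithm that moves downhill in that energy.

Jung and Shen~\cite{JS14} supplied both, building on their earlier contour
model~\cite{JS08}. They describe a shape by a phase field with a weighted
double-well energy, and compute it by solving a sequence of linear elliptic
equations. Their main result, Theorem~4 of~\cite{JS14}, says that the energy
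never increases along this sequence and bounds each drop from below. Their
proof, the only one we know of, passes through an auxiliary convex minimization
problem. It is recalled in Section~\ref{sec:model}.

Similar results are known for other double-well schemes. Convex
splitting~\cite{ES93,Eyre98} writes the potential as the sum of a convex part,
treated implicitly, and a concave part, treated explicitly. Zhang, Chen and
Xu~\cite{ZCX18} minimize a quadratic majorant of the energy under a pointwise
constraint. Closest in spirit to the present work is the energy factorization
of Kou, Sun and Wang~\cite{KSW19} and of Wang, Kou and Cai~\cite{WKC19}, who
design linear schemes by factoring terms of the energy density. Evaluating the
factors of a product at different steps is also a familiar device in Mickens'
nonstandard difference schemes~\cite{Mickens94}.

Our observation is that the algorithm of Jung and Shen already has a product
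structure, located in the {\em derivative} of the potential. The product
explains both why the iterates stay bounded and why the energy decreases. The
two techniques that we apply to it are classical: testing with a truncation, as
in Stampacchia's maximum principle~\cite{KS80}, and testing with the difference
of successive iterates. Both are used in~\cite{WKC19}, for example.

The product form and the complete proof are in Section~\ref{sec:proof}.
Section~\ref{sec:further}, on which the proof does not depend, recovers the
results of~\cite{JS14} on phase values, nonempty shapes and convergence of the
iterates. Section~\ref{sec:conclusion} concludes.

\section{Phase Transition Model of Jung and Shen}\label{sec:model}

This section fixes the notation and states the theorem to be proved.

Let the visual field $\Omega\subset\mathbb{R}^2$ be bounded and open, and let
the configuration $Q\subset\Omega$ be measurable. Fix $\epsilon>0$,
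$\lambda\ge0$, and a weight $G\in\mathbf{L}^\infty(\Omega)$ with
$G\ge\alpha>0$. These assumptions cover the setting of~\cite{JS14}. Pointwise
statements are understood almost everywhere. The energy of a phase field
$z\in\Sov$ is
\begin{equation}\label{eqn:energy}
E_\epsilon[z]=\int_\Omega\left[\frac{\epsilon}{2}|\nabla z|^2
 +\frac{z^2(1-z)^2}{2\epsilon}\right]G\,d\bx
 +\lambda\int_\Omega\chi_Q\frac{z^2}{2\epsilon}\,d\bx .
\end{equation}
Given $z_n$, the algorithm takes $z_{n+1}\in\Sov$ to be the weak solution of
\begin{equation}\label{eqn:scheme}
-\nabla\cdot(\epsilon^2G\nabla z_{n+1})
 +\big(G(1+2z_n^2)+\lambda\chi_Q\big)z_{n+1}=3Gz_n^2 .
\end{equation}
If $z_n$ is bounded, then so are the coefficients and the right side, and the
two coefficients are at least $\epsilon^2\alpha$ and $\alpha$. Hence $z_{n+1}$
exists and is unique by the Lax--Milgram lemma.

\begin{theorem}[Jung and Shen {\cite[Theorem 4]{JS14}}]\label{thm:JS}
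Let $z_0=1-\chi_Q$, and put $z_{n+\frac12}=(z_n+z_{n+1})/2$. For every $n\ge1$,
one has $E_\epsilon[z_n]\ge E_\epsilon[z_{n+1}]$ and
$E_\epsilon[z_n]-E_\epsilon[z_{n+1}]\ge R_n$, where
\begin{equation}\label{eqn:R}
R_n=\int_\Omega\frac{G}{2\epsilon}(z_{n+1}-z_n)^2
 \Big(2z_n+4z_{n+\frac12}\big(1-z_{n+\frac12}\big)\Big)\,d\bx .
\end{equation}
\end{theorem}

The proof in~\cite{JS14} has three stages.
\begin{enumerate}[(i)]
\item An auxiliary functional $E_\epsilon[\,\cdot\,|z_n]$ is introduced, and
 solving Eqn.~\eqref{eqn:scheme} is shown to be equivalent to minimizing it.
\item Truncation and uniqueness of the minimizer carry the bound
 $0\le z_n\le1$ from the initial guess to all iterates.
\item The auxiliary functional is compared with $E_\epsilon$ at both iterates.
 This leaves a quartic polynomial in $z_n$ and $z_{n+1}$, which must be
 expanded and factored before its sign can be seen.
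\end{enumerate}
The proof below omits (i). It replaces (ii) by a bound that does not depend on
the range of the previous iterate, and in place of (iii) it reads off the sign
from a product.

\section{The Product Form and Energy Descent}\label{sec:proof}

We collect the linear terms that do not depend on $n$ into an inner product on
$\Sov$,
\[
\langle u,v\rangle=\int_\Omega\big(\epsilon^2G\,\nabla u\cdot\nabla v
 +(G+\lambda\chi_Q)uv\big)\,d\bx ,
\]
whose norm $\|\cdot\|$ is equivalent to the usual one. Since
$\frac12z^2(1-z)^2=\frac12z^2-(z^3-\frac12z^4)$, Eqns.~\eqref{eqn:energy}
and~\eqref{eqn:scheme} become
\begin{align}
\epsilon E_\epsilon[z]&=\tfrac12\|z\|^2
 -\int_\Omega G\int_0^{z}t^2(3-2t)\,dt\,d\bx, \label{eqn:E}\\
\langle z_{n+1},u\rangle&=\int_\Omega G\,z_n^2(3-2z_{n+1})\,u\,d\bx,
 \qquad u\in\Sov. \label{eqn:weak}
\end{align}
The natural range for the phase is now $[0,\frac32]$. There both factors are
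nonnegative, $t^2$ increases, and $3-2t$ decreases.

We use one standard fact about Sobolev functions~\cite[Chapter II]{KS80}: if
$v\in\Sov$ and $c\ge0$ is a constant, then $(v-c)^+=\max(v-c,0)$ lies in $\Sov$
and has gradient $\chi_{\{v>c\}}\nabla v$.

\begin{theorem}[Energy Descent]\label{thm:main}
For any $z_0\in\mathbf{L}^\infty(\Omega)$, the iterates are well defined. For
every $n\ge1$, they satisfy $0\le z_n\le\frac32$, $R_n\ge0$, and
\begin{equation}\label{eqn:main}
E_\epsilon[z_n]-E_\epsilon[z_{n+1}]\ \ge\
 R_n+\frac{1}{2\epsilon}\|z_{n+1}-z_n\|^2 .
\end{equation}
In particular, Theorem~\ref{thm:JS} holds.
\end{theorem}

\begin{proof}
Write $a=z_n$ and $b=z_{n+1}$.

{\em The range.} Let $n\ge0$ and let $a$ be bounded, so that $b$ exists. Test
Eqn.~\eqref{eqn:weak} with $u=(b-\frac32)^+-(-b)^+$, the signed amount by which
$b$ leaves $[0,\frac32]$. Pointwise, $\nabla b\cdot\nabla u=|\nabla u|^2$,
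$bu\ge u^2$, and $(3-2b)u\le0$. Therefore
\[
\|u\|^2\le\langle b,u\rangle=\int_\Omega G\,a^2(3-2b)\,u\,d\bx\le0 .
\]
So $u=0$, that is, $0\le b\le\frac32$, and the iteration can continue.

{\em The descent.} Let $n\ge1$, and test Eqn.~\eqref{eqn:weak} with $u=b-a$.
Together with Eqn.~\eqref{eqn:E} and the identity
$\frac12\|a\|^2-\frac12\|b\|^2=\frac12\|b-a\|^2-\langle b,b-a\rangle$, this
gives
\begin{equation}\label{eqn:identity}
\epsilon\big(E_\epsilon[a]-E_\epsilon[b]\big)=\tfrac12\|b-a\|^2
 +\int_\Omega G\int_a^b\big[t^2(3-2t)-a^2(3-2b)\big]\,dt\,d\bx .
\end{equation}
Since $3-2t$ decreases, $\int_a^b(3-2b)\,dt\le\int_a^b(3-2t)\,dt$ for either
order of $a$ and $b$. So the inner integral is at least
\[
D=\int_a^b(t^2-a^2)(3-2t)\,dt .
\]
For $t$ between $a$ and $b$, the first factor has the sign of $b-a$ and the
second is nonnegative, because $a,b\in[0,\frac32]$. Hence $D\ge0$. Finally,
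with $m=(a+b)/2$, integrating $3(t^2-a^2)$ and $2t(t^2-a^2)$ separately gives
\[
D=(b-a)^2(b+2a)-\tfrac12(b^2-a^2)^2=(b-a)^2\big(a+2m-2m^2\big).
\]
Thus $\int_\Omega GD\,d\bx=\epsilon R_n$, which proves both $R_n\ge0$ and
Eqn.~\eqref{eqn:main}.
\end{proof}

The evaluation of $D$ serves only to match the expression in
Eqn.~\eqref{eqn:R}. The decrease of the energy needs no such computation. When
$a<b$, the inner integral in Eqn.~\eqref{eqn:identity} is the area under the
graph of $t^2(3-2t)$ over $[a,b]$, minus that of a rectangle with the same base
and height $a^2(3-2b)$. The algorithm takes each factor at the endpoint where
it is smallest, so the rectangle lies under the graph. When $a>b$, each factor
is taken where it is largest, and the orientation of the integral is reversed.

\section{Phase Values, Illusory Shapes and Convergence}\label{sec:further}

In this section, we recover three more results of~\cite{JS14} from the product
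form. The first is their Proposition~2. It was not needed above, but it matters
when $z_n$ is read as an approximate indicator function.

\begin{proposition}
If $0\le z_n\le1$, then $0\le z_{n+1}\le1$.
\end{proposition}
\begin{proof}
The lower bound is in Theorem~\ref{thm:main}. Let $u=(z_{n+1}-1)^+$. Where
$u>0$, we have $z_{n+1}=u+1$ and $z_n^2(3-2z_{n+1})\le1$. By
Eqn.~\eqref{eqn:weak},
\[
\|u\|^2+\int_\Omega Gu\,d\bx\le\langle z_{n+1},u\rangle
 \le\int_\Omega Gu\,d\bx ,
\]
so $u=0$.
\end{proof}

The illusory shape of a phase field $z$ is the set $\{z>\frac12\}$. Theorem~2
of~\cite{JS14} says that it is nonempty for each nonzero local minimum. Since
$\Sov\subset\mathbf{L}^4(\Omega)$ in the plane, $s\mapsto E_\epsilon[z+su]$ is
a polynomial, and so a local minimum is a {\em critical point}:
\begin{equation}\label{eqn:critical}
\langle z,u\rangle=\int_\Omega G\,z^2(3-2z)\,u\,d\bx,\qquad u\in\Sov .
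\end{equation}
The next proof is the infinitesimal form of the scaling argument of Jung and
Shen.

\begin{proposition}
If $z\ne0$ is a critical point, then $\{z>\frac12\}$ has positive measure.
\end{proposition}
\begin{proof}
Taking $u=z$ in Eqn.~\eqref{eqn:critical} gives
\[
\int_\Omega\big(\epsilon^2G|\nabla z|^2+\lambda\chi_Qz^2
 +Gz^2(1-z)(1-2z)\big)\,d\bx=0 .
\]
If $z\le\frac12$, all three terms are nonnegative. Then $\nabla z=0$, and $z=0$
by Poincar\'e's inequality.
\end{proof}

Now let $\rho_n=E_\epsilon[z_n]-E_\epsilon[z_{n+1}]$. Under the condition
$\sum\sqrt{\rho_n}<\infty$, Proposition~5 of~\cite{JS14} gives $\mathbf{L}^2$
convergence on any set where the iterates eventually stay above a positive
constant. The extra term in Eqn.~\eqref{eqn:main} removes this restriction and
strengthens the norm.

\begin{proposition}\label{prop:convergence}
For any bounded $z_0$, one has
$\sum_{n\ge1}\|z_{n+1}-z_n\|^2\le2\epsilon E_\epsilon[z_1]$. If
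$\sum_{n\ge1}\sqrt{\rho_n}<\infty$, then $z_n$ converges in $\Sov$ to a
critical point.
\end{proposition}
\begin{proof}
Theorem~\ref{thm:main} gives $\|z_{n+1}-z_n\|^2\le2\epsilon\rho_n$. Summing and
using $E_\epsilon\ge0$ proves the first claim. If $\sum\sqrt{\rho_n}<\infty$,
the same bound makes $(z_n)_{n\ge1}$ a Cauchy sequence, with some limit
$z\in\Sov$. Since $(a,b)\mapsto a^2(3-2b)$ is Lipschitz on $[0,\frac32]^2$, we
have $z_n^2(3-2z_{n+1})\to z^2(3-2z)$ in $\mathbf{L}^2(\Omega)$. Passing to the
limit in Eqn.~\eqref{eqn:weak} gives Eqn.~\eqref{eqn:critical}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The algorithm of Jung and Shen lowers the energy because it treats the
increasing factor of $z^2(3-2z)$ explicitly and the decreasing factor
implicitly. Two test functions turn this observation into their descent
theorem, with a stronger lower bound. Their initial guess $1-\chi_Q$, the
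{\em null hypothesis}, is meant to steer the iteration toward a visible shape,
and plays no role in the descent.

The argument has its limits. It does not identify which critical point the
algorithm approaches or show that this point is a nonzero local minimum, and
Proposition~\ref{prop:convergence} still assumes a summability condition for
convergence of the whole sequence.

\end{document}
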